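\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[square]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\bs}{{\bm\sigma}}
\newcommand{\full}{\mathrm{full}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Limits on Reusing Short Trajectories in Optimal Stopping Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goel, Dann and Brunskill showed that $O(d\log H/\epsilon^2)$ full trajectories of length $H$ suffice to evaluate a class of stopping policies of VC-dimension $d$. We ask how much of this survives in a pooled log, where each trajectory was cut short by an unrecorded policy drawn independently from an unknown distribution on the class. Suppose every path is followed to its end with probability at least $\eta$. We prove that $\Omega(d\log(H/\eta)/(\eta^2\epsilon^2))$ trajectories are needed in the worst case, even to evaluate one policy. With a known logging distribution, $O(1/(\eta\epsilon^2))$ would do. Estimators that weight returns without looking at the outcomes need a further factor $1/\epsilon^2$ to bring their bias below $\epsilon$. Both lower bounds assume $H\ge3$, $d\ge7$, $\eta\le1/2$, $\epsilon$ below a constant, and $d\log(H/\eta)\ge C\log(1/(\eta\epsilon))$. We also give a computationally inefficient estimator that attains the first bound, with $\log(H/(\eta\epsilon))$ in place of $\log(H/\eta)$, for all policies at once.
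\end{abstract}

\section{Introduction}
Many decisions consist of watching a process and choosing when to end it. A tutor stops assigning exercises, a traveler buys a ticket, an operator retires a machine. When the law of the process is unknown, the stopping rule has to be learned from data. \citet{goel}, building on the trajectory trees of \citet{kearns}, noticed that a trajectory that runs to the horizon $H$ can be replayed under any stopping policy. Their method, GFSE, therefore evaluates a whole class of VC-dimension $d$ to accuracy $\epsilon$ from about $n_0=d\log H/\epsilon^2$ full trajectories. They close by proposing to reuse short trajectories too, and suggest that the guarantee carries over once every policy has received that many evaluations. This extension matters because existing records are usually of this kind. A tutoring log mixes students from courses with different mastery rules, and it often shows when practice ended without showing which rule ended it.

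Work on off-policy evaluation with several loggers assumes that the data is labeled by logger \citep{agarwal,kallus}. At the other extreme, if the logging mechanism and the outcomes are both unrestricted, uniformly consistent estimation is impossible \citep{ritov}. The closest results lie in between. \citet{wangshah} obtain a root-$n$ rate with arbitrary outcome regressions when the probability of observing the outcome is sparse and logistic. \citet{guetal} show that a general nuisance class need only contribute the square of its stochastic error, and prove this optimal in the partially linear model. \citet{gu} treats general propensity classes, and \citet{kim} replace propensity estimation by calibration against a class of weights. These papers concern a single decision and, to our knowledge, do not determine the cost of a small observation probability. For long horizons, \citet{li} proves that one unknown rule from a VC class can be imitated from its traces with no dependence on their length. One might hope that unrecorded stopping rules are similarly cheap.

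In this paper we show that they are not. Suppose each path is followed to the horizon with probability at least $\eta$. In the parameter range \eqref{eq:range} below, every method needs
\[
n=\Omega\!\left(\frac{d\log(H/\eta)}{\eta^2\epsilon^2}\right)
\]
logged episodes in the worst case, either to evaluate one given policy or to find a good policy (Theorem~\ref{thm:lower}). Evaluating one policy takes only $O(1/(\eta\epsilon^2))$ episodes when the logging distribution is known. Not knowing it thus squares the cost of poor coverage, and brings in both the dimension and the horizon. Equivalently, the number $\eta n$ of usable trajectories must be of order at least $\sqrt{n\,n_0}$, which grows with the size of the log.

In the same range, importance sampling with any fitted model of the loggers needs a further factor $1/\epsilon^2$ (Theorem~\ref{thm:weights}). We then give an estimator that avoids this loss (Theorem~\ref{thm:upper}). It is not computationally efficient, but it shows that the bound above is tight up to a universal constant when also $\epsilon\ge\eta/H$.

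\section{Problem Formulation}
A full trajectory $x=(o_1,\dots,o_H)$ is drawn from an unknown law $\PP$. A policy maps each history $(o_1,\dots,o_t)$ with $t<H$ to \emph{halt} or \emph{continue}. We write $\tau_\pi(x)$ for the first step at which $\pi$ halts, with $\tau_\pi(x)=H$ if there is none. The return $R_\pi(x)\in[-1,1]$ is a known function of the observations up to step $\tau_\pi(x)$, and $V_\pi=\E R_\pi(x)$. We are given a class $\Pi$ of deterministic policies whose VC-dimension, as maps from histories to actions, is at most $d$. The policy that always continues is called $\full$. We make the usual measurability assumptions.

A \emph{pooled log} consists of $n$ independent episodes. In episode $i$, a trajectory $x_i\sim\PP$ and a policy $\sigma_i\sim\mu$ are drawn independently, where $\mu$ is an unknown distribution on $\Pi$. The log contains the first $T_i=\tau_{\sigma_i}(x_i)$ observations of $x_i$. It does not contain $\sigma_i$. An episode is \emph{complete} if $T_i=H$.

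We call $\pi$ \emph{$\eta$-covered} if, for every $x$,
\begin{equation}\label{eq:cover}
\mu\{\sigma:\tau_\sigma(x)\ge\tau_\pi(x)\}\ge\eta .
\end{equation}
For instance, every policy is $\eta$-covered if $\mu(\full)\ge\eta$. If $\mu$ were known, we could divide $\I[T_i\ge\tau_\pi(x_i)]R_\pi(x_i)$ by the left side of \eqref{eq:cover}. This gives an unbiased estimate of $V_\pi$ with second moment at most $1/\eta$, so $O(1/(\eta\epsilon^2))$ episodes would evaluate $\pi$ with constant confidence.

\section{Policy Evaluation from Short Trajectories}
The simplest estimate of $V_\pi$ averages its return over the episodes that lasted long enough to reveal it. GFSE-RE \citep{goel} starts with a batch of full trajectories, then repeatedly runs the policy with the best such estimate and adds the new episode to its data. No number of evaluations makes this reliable.

\begin{example}\label{ex}
Let $H=2$ and let $o_1$ be a fair bit. Halting at step 1 pays $1/2$, and halting at step 2 pays $2o_1-1$. The class contains $\full$, of value $0$, and the policy $\pi$ that continues exactly when $o_1=1$, of value $3/4$. Every episode reveals the return of $\pi$, so its estimate tends to $3/4$ almost surely. If GFSE-RE selects $\full$ infinitely often, the estimate of $\full$ is at least that of $\pi$ at those times. Otherwise, all but finitely many complete episodes have $o_1=1$, and the estimate of $\full$ tends to $1$. So for any initial batch size, the error in this estimate has limit superior at least $3/4$ almost surely, although both policies are evaluated infinitely often.
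\end{example}

Algorithm~\ref{alg} removes this bias without estimating $\mu$. It passes through the log and, at each step $t$ of episode $i$, issues a forecast $f_{i,t}$ of the return of the target policy. The estimate is the average of the forecasts $f_{i,0}$ made before each episode begins.

The forecasts are checked by \emph{panels}. A panel is a tuple $\bs=(\sigma^1,\dots,\sigma^k)$ of policies, with size $|\bs|=k$. It halts when its last member does, at step $\tau_\bs=\max_j\tau_{\sigma^j}$. The empty panel has $\tau_\bs=0$. The score of a panel is the change in the forecast between that step and the end of the episode:
\begin{equation}\label{eq:G}
G_i(\bs)=f_{i,T_i}-f_{i,\,T_i\wedge\tau_\bs(x_i)}
=\sum_{t=0}^{H-1}\I[\tau_\bs(x_i)\le t<T_i]\,(f_{i,t+1}-f_{i,t}).
\end{equation}
Here $\wedge$ denotes the minimum. The algorithm keeps the total score of every panel small. Its parameters are
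\[
K=\Big\lceil\frac1\eta\ln\frac{20}{\epsilon}\Big\rceil,
\qquad
\lambda_k=\frac{\eta\epsilon}{1000}\,(k+1)\,e^{\eta k/4}\quad(0\le k<K).
\]

\begin{algorithm}[t]
\DontPrintSemicolon
Input: class $\Pi$, parameters $\eta,\epsilon$, two batches of $m=\lfloor n/2\rfloor$ logged episodes\;
Group the policies that act identically on all histories in the first batch\;
$\mathcal C\leftarrow$ one representative of each group; write $\bar\pi$ for the representative of $\pi$\;
\For{$\pi\in\mathcal C$}{
 $W^+(\bs),\,W^-(\bs)\leftarrow\frac14(2|\mathcal C|)^{-k}$ for all $\bs\in\mathcal C^k$, $0\le k<K$\;
 \For{episode $i=1,\dots,m$ of the second batch}{
  \For{$t=0,\dots,T_i$}{
   $w_t\leftarrow\sum_\bs\lambda_{|\bs|}\big(W^+(\bs)-W^-(\bs)\big)\I[\tau_\bs(x_i)\le t]$\;
   $f_{i,t}\leftarrow R_\pi(x_i)$ if $\tau_\pi(x_i)\le t$, and $\sgn w_t$ otherwise\;
  }
  $W^\pm(\bs)\leftarrow W^\pm(\bs)\big(1\pm\lambda_{|\bs|}G_i(\bs)\big)$ for all $\bs$\;
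 }
 $\hat V_\pi\leftarrow\frac1m\sum_i f_{i,0}$\;
}
Output $\hat V_\pi=\hat V_{\bar\pi}$ for every $\pi\in\Pi$\;
\caption{Evaluation from a pooled log}\label{alg}
\end{algorithm}

Each forecast $f_{i,t}$ uses only earlier episodes and the first $t$ observations of $x_i$. The choice of forecast is a form of defensive forecasting \citep{vovk}, and the update follows the multiple-rate product rule of \citet{gaillard}. Panels stand in for inverse probabilities through a geometric series, as in geometric resampling \citep{neu}. Auditing a predictor in place of fitting weights is the idea of \citet{kim}. What the stopping structure adds is that the sum in \eqref{eq:G} telescopes, so $|G_i|\le2$ however often the forecast changes.

\section{Theoretical Analysis}
We first prove the lower bounds and then analyze Algorithm~\ref{alg}. The lower bounds assume
\begin{equation}\label{eq:range}
H\ge3,\quad d\ge7,\quad 0<\eta\le\tfrac12,\quad 0<\epsilon\le2^{-13},\quad
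d\ln\frac H\eta\ge1080\ln\frac1{\eta\epsilon}.
\end{equation}
We have not optimized constants.

The lower bounds perturb the observation probability and the outcome together, as in \citet{robins09}. They use a second-moment bound over sparse alternatives, as in \citet{caiguo}. The main difficulty specific to stopping is that the step at which an episode ends could identify the policy that ended it. We build a class of small VC-dimension in which a random key hides this information.

\subsection*{A Hard Family of Domains}
Let $q$ be the power of two in $[1/\eta,2/\eta)$, and let $\rho=1/q$. If $q<H$, let $Q$ be the largest power of $q$ smaller than $H$. Otherwise let $Q=q$. In both cases $Q\ge q\ge1/\eta$ and $Qq\ge H$, so $Q^3\ge H/\eta$. Put $\ell=\lfloor(d-4)/3\rfloor\ge d/9$ and $\Lambda=Q^\ell$. By \eqref{eq:range},
\begin{equation}\label{eq:Lambda}
\ln\Lambda\ge\frac d{27}\ln\frac H\eta\ge40\ln\frac1{\eta\epsilon}.
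\end{equation}
Let $\F$ be the field with $Q$ elements. Fix an $\F_q$-linear subspace $B\subset\F$ of codimension one, so that $|B|/|\F|=\rho$.

\paragraph{Process.} The first observation is constant. Then $o_2=\dots=o_{H-1}=u$, where $u$ is uniform on $\F^{3\ell+1}$. The last observation is an outcome $Y\in\{-1,1\}$, whose law given $u$ we choose later. Halting pays $0$ at step 1, pays $-1$ at steps $2,\dots,H-1$, and pays $Y$ at step $H$.

\paragraph{Policies.} Each affine function $\phi:\F^{3\ell+1}\to\F$ defines a policy $\sigma_\phi$ that continues at step 1.
\begin{itemize}
\item If $q<H$, then $|\F\setminus B|\le H-2$. List all elements of $\F\setminus B$ as $z_2,\dots,z_{H-1}$, with repetitions if needed. The policy halts at step $t$ when $\phi(u)=z_t$.
\item If $q\ge H$, then $B=\{0\}$. The policy halts at step $t\ge2$ when $\phi(u)\ne0$.
\end{itemize}
In both cases $\sigma_\phi$ reaches step $H$ exactly when $\phi(u)\in B$, and $\sigma_0=\full$. Let $\Pi^\star$ consist of these policies and the policy that halts at once.

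\begin{lemma}\label{lem:vc}
The class $\Pi^\star$ has VC-dimension at most $d$.
\end{lemma}
\begin{proof}
The zero sets of a $D$-dimensional space of functions cannot shatter $D+1$ points, since the functions that vanish at all but exactly one of those points would be linearly independent. If $q<H$, the halting sets of the $\sigma_\phi$ are the zero sets of $(u,t)\mapsto\phi(u)-z_t$. These functions lie in a space of dimension at most $3\ell+3$. If $q\ge H$, the same argument applies to the continuation sets. One extra policy raises the VC-dimension by at most one, and $3\ell+4\le d$.
\end{proof}

\paragraph{Loggers.} Identify $\F^\ell$ with the extension field $\F_\Lambda$, and let
\[
\mathcal A=\{(1,y,y^2,y^3):y\in\F_\Lambda\}\subset\F^{3\ell+1}.
\]
By the Vandermonde determinant, any four distinct elements of $\mathcal A$ are linearly independent over $\F$. Fix an integer $s$ with
\begin{equation}\label{eq:s}
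4/\eta\le s\le\Lambda^{1/8},
\end{equation}
and fix disjoint sets $\mathcal A_1,\dots,\mathcal A_s\subset\mathcal A$, each of size $M=\lfloor\Lambda/s\rfloor$. The hidden parameter is $\omega=(a_1,\dots,a_s,u_0)$. Its components are independent, with $a_j$ uniform on $\mathcal A_j$ and $u_0$ uniform on $\F^{3\ell+1}$.

The logging distribution $\mu_\omega$ selects $\full$ with probability $\eta$. Otherwise it draws $j\in\{1,\dots,s\}$ and a key $(\theta,b)\in(\F_q\setminus\{0\})\times B$ uniformly, and selects $\sigma_\phi$ with
\[
\phi(u)=\theta\,a_j\cdot(u-u_0)+b .
\]
Let $A$ indicate that the episode is complete. Define
\[
p=\eta+(1-\eta)\rho,\qquad
\xi_j(u)=\I[a_j\cdot(u-u_0)\in B],\qquad
g_\omega=\alpha\sum_{j=1}^s(\xi_j-\rho),\qquad
\alpha=\frac{1-\eta}{ps}.
\]
Note that $\eta\le p\le2\eta$ and $p\le3/4$. Expectations and inner products of functions of $u$ are taken under the uniform law.

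\begin{lemma}\label{lem:log}
Fix $\omega$ and write $g=g_\omega$.
\begin{enumerate}
\item[(a)] $\Pr(A=1\mid u)=p(1+g(u))$. Given $u$ and $A=0$, the length of the episode has a law that depends on neither $u$ nor $\omega$.
\item[(b)] $\E g=0$ and $g\ge-\frac12$. The number $v=\E g^2$ does not depend on $\omega$, and
\[
\frac1{64\eta s}\le v\le\frac1{\eta s},\qquad \E|g|\ge\frac{\sqrt v}2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $u$ and $j$, and put $y=a_j\cdot(u-u_0)$. If $y\in B$, then $\theta y+b\in B$ for every key. If $y\notin B$, then $\F=\F_q y\oplus B$, so $\theta y+b$ is uniform on $\F\setminus B$. Hence $\Pr(A=1\mid u)=\eta+\frac{1-\eta}s\sum_j\xi_j(u)=p(1+g(u))$. The length of an incomplete episode is a fixed function of a uniform element of $\F\setminus B$.

(b) The $\xi_j$ are four-wise independent Bernoulli$(\rho)$ variables, so $\E g=0$. Since $(1-\eta)\rho\le\eta$, we have $g\ge-(1-\eta)\rho/p\ge-\frac12$. Next,
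\[
v=\alpha^2s\rho(1-\rho)=\frac{(1-\eta)^2\rho(1-\rho)}{p^2s},
\]
and the bounds on $v$ follow from $\eta/4\le\rho(1-\rho)\le\eta$. By \eqref{eq:s}, $s\rho(1-\rho)\ge1$, so $\alpha^2\le v$. Therefore $\E g^4\le3v^2+\alpha^2v\le4v^2$. H\"older's inequality $v\le(\E|g|)^{2/3}(\E g^4)^{1/3}$ gives the last claim.
\end{proof}

By part (a), an episode can be generated from $(u,A,AY)$ and independent randomness. In the lower bounds we may therefore treat the log as $n$ independent copies of this triple, provided we allow randomized methods.

\begin{lemma}\label{lem:overlap}
Let $\omega,\omega'$ be independent. If $0\le\kappa\le10\eta$ and $0\le n\le s^2\ln\Lambda/40$, then
\[
\E_{\omega,\omega'}\big|(1+\kappa\langle g_\omega,g_{\omega'}\rangle)^n-1\big|\le4\Lambda^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the number of $j$ with $a_j=a'_j$. It is binomial with parameters $s$ and $1/M$. Indicators built from distinct elements of $\mathcal A$ are independent, and those built from the same element have covariance at most $\rho(1-\rho)$ in absolute value. So $|\langle g_\omega,g_{\omega'}\rangle|\le\nu v/s\le\nu/(\eta s^2)$. As $|(1+z)^n-1|\le e^{n|z|}-1$, the quantity inside the expectation is at most $\Lambda^{\nu/4}-1$. Finally, $M\ge\Lambda/(2s)$ and $s\le\Lambda^{1/8}$ give
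\[
\E\Lambda^{\nu/4}\le(1+\Lambda^{1/4}/M)^s\le\exp(2s^2\Lambda^{-3/4})\le\exp(2\Lambda^{-1/2})\le1+4\Lambda^{-1/2}.\qedhere
\]
\end{proof}

\subsection*{Lower Bounds}
\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Assume \eqref{eq:range} and
\[
n\le c\,\frac{d\ln(H/\eta)}{\eta^2\epsilon^2}.
\]
For every possibly randomized estimator $\hat V$ based on a pooled log of $n$ episodes, there are a law $\PP$ and a distribution $\mu$ on $\Pi^\star$ with $\mu(\full)\ge\eta$ such that
\[
\Pr\big(|\hat V-V_\full|>\epsilon\big)\ge\tfrac7{16}.
\]
Likewise, for every method that outputs a stopping policy $\hat\pi$, possibly randomized or outside $\Pi^\star$, there are such $\PP$ and $\mu$ with $\Pr\big(V_{\hat\pi}<\max_{\pi\in\Pi^\star}V_\pi-\epsilon\big)\ge\frac7{16}$.
\end{theorem}
\begin{proof}
Take $s=\lfloor2^{-10}/(\eta\epsilon)\rfloor\ge2^{-11}/(\eta\epsilon)$. By \eqref{eq:range} and \eqref{eq:Lambda}, condition \eqref{eq:s} holds, and $n\le s^2\ln\Lambda/40$ if $c$ is small enough. Draw $\omega$ and an independent uniform sign $\zeta$. With $g=g_\omega$, set
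\[
\E[Y\mid u]=-\zeta\,\frac{g(u)}{1+g(u)},
\]
which lies in $[-1,1]$ because $g\ge-\frac12$. Since $\E g=0$, we have $V_\full=\zeta\Delta$, where by Cauchy--Schwarz and Lemma~\ref{lem:log},
\[
\Delta=\E\frac{g^2}{1+g}\ge\frac{(\E|g|)^2}{\E(1+g)}\ge\frac v4\ge\frac1{256\eta s}\ge4\epsilon .
\]

Let $P_0$ be the law of $(u,A,AY)$ obtained by putting $g=0$. The likelihood ratio of one episode with respect to $P_0$ is
\[
L_{\omega,\zeta}=
\begin{cases}
1+(1-\zeta Y)\,g_\omega(u)&\text{if }A=1,\\[2pt]
1-\frac p{1-p}\,g_\omega(u)&\text{if }A=0.
\end{cases}
\]
Under $P_0$, the variable $A$ is Bernoulli$(p)$ and $Y$ is a uniform sign, independent of each other and of $u$. Hence
\[
\E_0[L_{\omega,\zeta}L_{\omega',\zeta}]=1+\kappa\langle g_\omega,g_{\omega'}\rangle,
\qquad \kappa=2p+\frac{p^2}{1-p}\le5p\le10\eta .
\]
Let $P_\zeta$ be the law of the whole log given $\zeta$, averaged over $\omega$. By Lemma~\ref{lem:overlap},
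\[
\chi^2(P_\zeta\,\|\,P_0^{\otimes n})=\E_{\omega,\omega'}(1+\kappa\langle g_\omega,g_{\omega'}\rangle)^n-1\le4\Lambda^{-1/2}.
\]
Total variation distance is at most $\frac12\sqrt{\chi^2}$, so $P_{+1}$ and $P_{-1}$ are within $2\Lambda^{-1/4}\le\frac18$ of each other. Every guess of $\zeta$ is thus wrong with probability at least $\frac7{16}$.

An $\epsilon$-accurate estimate of $V_\full$ has sign $\zeta$. For policy search, let $h$ be the probability that $\hat\pi$ halts at step 1. Any later reward is at most $Y$, so $V_{\hat\pi}\le(1-h)\zeta\Delta$, while the best value in $\Pi^\star$ is $\max(0,\zeta\Delta)$. An $\epsilon$-optimal policy therefore has $h\le\frac14$ if $\zeta=1$, and $h\ge\frac34$ if $\zeta=-1$. In either task, success identifies $\zeta$. The failure probability is at least $\frac7{16}$ on average over $(\omega,\zeta)$, and hence for some $(\omega,\zeta)$.
\end{proof}

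The usual remedy for selection bias is to fit a model of the loggers and reweight. We call an estimator of $V_\full$ a \emph{reweighting estimator} if it has the form
\[
\hat V=\sum_{i:\,T_i=H}\gamma_i\,R_\full(x_i),\qquad \gamma_i\in[-1,1],
\]
where the weights may depend on independent randomness and on everything in the log except the observations at step $H$. This includes the plain average used by GFSE-RE. It also includes importance sampling with any model fitted to the logged halting decisions, if it is self-normalized or the fitted probabilities are at least $1/n$.

\begin{theorem}\label{thm:weights}
There is a universal constant $c>0$ with the following property. Assume \eqref{eq:range} and
\[
n\le c\,\frac{d\ln(H/\eta)}{\eta^2\epsilon^4}.
\]
For every reweighting estimator, there are a law $\PP$ and a distribution $\mu$ on $\Pi^\star$ with $\mu(\full)\ge\eta$ such that $\E\hat V\le V_\full-\epsilon$.
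\end{theorem}
\begin{proof}
Take $s=\lfloor2^{-16}/(\eta\epsilon^2)\rfloor\ge2^{-17}/(\eta\epsilon^2)\ge512/\eta$. By \eqref{eq:Lambda}, $s\le\Lambda^{1/20}$, so \eqref{eq:s} holds. For small enough $c$,
\[
n\le s^2\ln\Lambda/40\le\Lambda^{1/10}\Lambda^{1/40}=\Lambda^{1/8}.
\]
Let $\psi_\omega=\frac14(\E\sgn g_\omega-\sgn g_\omega)$, so that $\E\psi_\omega=0$ and $|\psi_\omega|\le\frac12$. Set $\E[Y\mid u]=\psi_\omega(u)/(1+g_\omega(u))\in[-1,1]$. Using $\frac1{1+g}=1-g+\frac{g^2}{1+g}$ and $v\le\frac1{512}$, for every $\omega$ we get
\begin{equation}\label{eq:value}
V_\full\ge\frac14\E|g_\omega|-v\ge\frac{\sqrt v}{16}\ge\frac1{128\sqrt{\eta s}}\ge2\epsilon .
\end{equation}

The weights are functions of the pairs $(u_l,A_l)$, $l\le n$, and independent randomness. The likelihood ratio $L_\omega(u,A)$ of one pair with respect to $P_0$ is $1+g_\omega(u)$ if $A=1$, and $1-\frac p{1-p}g_\omega(u)$ if $A=0$. Thus $\E_0[L_\omega L_{\omega'}]=1+\kappa\langle g_\omega,g_{\omega'}\rangle$, now with $\kappa=p+\frac{p^2}{1-p}\le10\eta$. Average out $Y_i$ and change measure to $P_0$. The factor $1+g_\omega(u_i)$ cancels, and after averaging over $\omega$,
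\[
\E[\gamma_iA_iY_i]=\E_0[\gamma_iA_i\Phi_i],
\qquad
\Phi_i=\E_\omega\Big[\psi_\omega(u_i)\prod_{l\ne i}L_\omega(u_l,A_l)\Big].
\]
By independence of the episodes,
\[
\E_0\Phi_i^2=\E_{\omega,\omega'}\big[\langle\psi_\omega,\psi_{\omega'}\rangle(1+\kappa\langle g_\omega,g_{\omega'}\rangle)^{n-1}\big].
\]
For fixed $a_1,\dots,a_s$, the value $\psi_\omega(u)$ is a mean-zero function of $u-u_0$, and $u_0$ is uniform. So $\E_\omega\psi_\omega(u)=0$ for every $u$, and $\E_{\omega,\omega'}\langle\psi_\omega,\psi_{\omega'}\rangle=0$. We may therefore subtract $1$ from the power in the last display. Since $|\langle\psi_\omega,\psi_{\omega'}\rangle|\le\frac14$, Lemma~\ref{lem:overlap} gives $\E_0\Phi_i^2\le\Lambda^{-1/2}$.

It follows that the average over $\omega$ of the mean of $\hat V$ is at most $n\Lambda^{-1/4}\le\Lambda^{-1/8}\le\epsilon$. Some $\omega$ has $\E\hat V\le\epsilon$, and \eqref{eq:value} completes the proof.
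\end{proof}

\subsection*{Upper Bound}
We now return to an arbitrary class $\Pi$, with $\eta\in(0,1]$ and $\epsilon\in(0,1)$. Write $N=|\mathcal C|$. The index $i$ ranges over the second batch.

\begin{lemma}\label{lem:score}
We have $\lambda_k\le\frac14$ for all $k<K$. For every log, every target $\pi\in\mathcal C$ and every panel $\bs\in\mathcal C^k$ with $k<K$,
\[
\Big|\sum_iG_i(\bs)\Big|\le\frac{(k+1)\ln(4N)}{\lambda_k}+\lambda_k\sum_iG_i(\bs)^2 .
\]
\end{lemma}
\begin{proof}
Put $r=20/\epsilon$. For $k<K$ we have $\eta k\le\ln r$, so $\lambda_k\le\frac1{50}(1+\ln r)r^{-3/4}\le\frac14$. Hence $|\lambda_kG_i|\le\frac12$ and the weights stay positive. Their initial sum is at most $\sum_{k\ge0}2N^k\cdot\frac14(2N)^{-k}=1$. By \eqref{eq:G}, episode $i$ changes this sum by
\[
\sum_{t<T_i}w_t\,(f_{i,t+1}-f_{i,t}).
\]
Terms with $t\ge\tau_\pi(x_i)$ vanish. For the others, $w_tf_{i,t}=|w_t|\ge w_tf_{i,t+1}$. So the sum never increases, and each final weight is at most $1$. For both signs this gives $\sum_i\ln(1\pm\lambda_kG_i(\bs))\le(k+1)\ln(4N)$. Now use $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$.
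\end{proof}

We use two standard facts \citep{blumer}. By Sauer's lemma, $\Pi$ acts in at most $(ej/d)^d$ ways on any $j\ge d$ histories. By the $\epsilon$-net theorem, if a family of events induces at most $\Gamma$ subsets on any $2m$ points and $m\ge8/\beta$, then with probability at least $1-2\Gamma\,2^{-\beta m/2}$, a sample of $m$ independent points meets every event in the family whose probability exceeds $\beta$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $H\ge2$, $d\ge1$, $\eta\in(0,1]$ and $\epsilon,\delta\in(0,1)$. Let $\Pi$ have VC-dimension at most $d$, and let
\[
n\ge C\,\frac{d\ln(H/(\eta\epsilon))+\ln(1/\delta)}{\eta^2\epsilon^2}.
\]
For every $\PP$ and every distribution $\mu$ on $\Pi$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies $|\hat V_\pi-V_\pi|\le\epsilon$ for all $\eta$-covered $\pi\in\Pi$.
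\end{theorem}
\begin{proof}
Let $\beta=\epsilon/(100K^2)$. We have $1/\eta\le K\le(1+\ln(20/\epsilon))/\eta\le20/(\eta\epsilon)$. In particular $\beta/\eta\le\epsilon/100$ and $1/\beta=O(1/(\eta\epsilon)^2)$. Given any constant $C'\ge1$, a large enough $C$ ensures
\begin{equation}\label{eq:m}
m\ge C'\,\frac{d\ln(2emH/d)+\ln(6/\delta)}{\eta^2\epsilon^2},
\end{equation}
because $\ln(2emH/d)\le\frac{m\eta^2\epsilon^2}{2C'd}+\ln\frac{4C'H}{\eta^2\epsilon^2}$. Sauer's lemma gives $N\le(emH/d)^d$, so we may assume
\begin{equation}\label{eq:mN}
m\ge10^5\,\frac{\ln(6N/\delta)}{\eta^2\epsilon^2}.
\end{equation}

\emph{Step 1: representatives.} For two policies in $\Pi$, consider the event that they act differently on some history of a logged episode. These events induce at most $(2emH/d)^{2d}$ subsets on $2m$ episodes. By \eqref{eq:m} and the $\epsilon$-net theorem, with probability at least $1-\delta/3$ over the first batch, every $\sigma\in\Pi$ satisfies
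\begin{equation}\label{eq:net}
\Pr(\sigma\text{ and }\bar\sigma\text{ act differently on some history of a fresh episode})\le\beta .
\end{equation}
Condition on such a first batch.

Let $X_\pi$ be the set of trajectories at which \eqref{eq:cover} fails for $\pi$. Suppose $\pi$ is $\eta$-covered. If $\tau_\pi(x)\ne\tau_{\bar\pi}(x)$, then with probability at least $\eta$ the episode lasts until step $\tau_\pi(x)$ and so contains a disagreement. Hence $\PP(\tau_\pi\ne\tau_{\bar\pi})\le\beta/\eta$. It follows that $|V_\pi-V_{\bar\pi}|\le0.02\epsilon$ and $\PP(X_{\bar\pi})\le\beta/\eta$.

It thus suffices to fix $\pi\in\mathcal C$ with $\PP(X_\pi)\le\beta/\eta$, and to prove that $|\hat V_\pi-V_\pi|\le\epsilon/2$ with probability at least $1-2\delta/(3N)$. We do this through the variables
\[
D_i=\I[x_i\notin X_\pi]\sum_{k<K}\E_{\bs\sim\mu^k}G_i(\bs),
\]
where $\E_{\bs\sim\mu^k}$ averages over the panel only.

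\emph{Step 2: the sum of the $D_i$ is small.} For $\bs\in\Pi^k$, let $\bar\bs\in\mathcal C^k$ be its tuple of representatives. Define
\[
I_i(\bs)=\I[T_i\wedge\tau_\bs(x_i)\ne T_i\wedge\tau_{\bar\bs}(x_i)],
\qquad
J_i(\bs)=\I[\tau_\bs(x_i)<T_i\wedge\tau_\pi(x_i)].
\]
The forecasts are constant from step $\tau_\pi$ on, so $|G_i(\bs)|\le2J_i(\bs)$. Also $|G_i(\bs)-G_i(\bar\bs)|\le2I_i(\bs)$ and $G_i(\bar\bs)^2\le4J_i(\bs)+4I_i(\bs)$. Apply Lemma~\ref{lem:score} to $\bar\bs$, average over $\bs\sim\mu^k$, and sum over $k<K$. Since $\sum_{k\ge0}e^{-\eta k/4}\le5/\eta$, we obtain
\begin{equation}\label{eq:sumD}
\Big|\sum_iD_i\Big|\le\frac{5000\ln(4N)}{\eta^2\epsilon}+\sum_iZ_i,
\end{equation}
where
\[
Z_i=2K\,\I[x_i\in X_\pi]+\sum_{k<K}\E_{\bs\sim\mu^k}\big[4\lambda_kJ_i(\bs)+3I_i(\bs)\big].
\]
The $Z_i$ do not involve the forecasts. They are independent, identically distributed, and lie in $[0,6K]$.

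By \eqref{eq:net}, $\E I_i(\bs)\le k\beta$. To bound $J_i$, fix $x_i\notin X_\pi$. Then $T_i$ and the halting steps of the $k$ panel members are independent and identically distributed. If $J_i=1$, then $T_i$ strictly exceeds the first $\lfloor k/2\rfloor$ of these steps. By symmetry this has probability at most $1/(\lfloor k/2\rfloor+1)\le2/(k+1)$. Independently, the other $\lceil k/2\rceil$ members must all halt before $\tau_\pi(x_i)$, which has probability at most $e^{-\eta k/2}$. On $X_\pi$ we use $4\lambda_kJ_i\le1$. Altogether,
\[
\E Z_i\le\frac{3K\beta}\eta+\sum_{k<K}\frac{8\lambda_k}{k+1}e^{-\eta k/2}+\frac32K^2\beta
\le0.03\epsilon+0.04\epsilon+0.015\epsilon\le0.1\epsilon .
\]
As $e^z\le1+2z$ on $[0,1]$, Markov's inequality for $\exp(\sum_iZ_i/(6K))$ gives $\sum_iZ_i\le2m\,\E Z_1+6K\ln(3N/\delta)$ with probability at least $1-\delta/(3N)$. On this event, \eqref{eq:mN} and \eqref{eq:sumD} yield
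\begin{equation}\label{eq:small}
\Big|\frac1m\sum_iD_i\Big|\le0.05\epsilon+0.2\epsilon+0.01\epsilon=0.26\epsilon .
\end{equation}

\emph{Step 3: the $D_i$ measure the error of the estimate.} Let $\mathcal F_{i-1}$ be generated by the earlier trajectories and their logging policies. It determines $f_{i,0}$. For the analysis, extend the forecasts along all of $x_i$ by the rule in Algorithm~\ref{alg}. They depend only on $\mathcal F_{i-1}$ and $x_i$, and $f_{i,H}=R_\pi(x_i)$. Fix $x_i\notin X_\pi$ and put $F_t=\mu\{\sigma:\tau_\sigma(x_i)\le t\}$. By \eqref{eq:G}, with the convention $0^0=1$,
\begin{align*}
\E[D_i\mid\mathcal F_{i-1},x_i]
&=\sum_{t<H}\sum_{k<K}F_t^k(1-F_t)(f_{i,t+1}-f_{i,t})\\
&=\sum_{t<H}(1-F_t^K)(f_{i,t+1}-f_{i,t})\\
&=R_\pi(x_i)-f_{i,0}-\E_{\bs\sim\mu^K}\big[f_{i,H}-f_{i,\tau_\bs(x_i)}\big].
\end{align*}
The last bracket vanishes unless all $K$ members halt before $\tau_\pi(x_i)$. Its mean is therefore at most $2e^{-\eta K}\le0.1\epsilon$ in absolute value. Averaging over $x_i$ gives
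\begin{equation}\label{eq:mean}
\big|\E[D_i\mid\mathcal F_{i-1}]-(V_\pi-f_{i,0})\big|\le0.1\epsilon+2\PP(X_\pi)\le0.12\epsilon .
\end{equation}
Moreover, $|G_i|\le2J_i$ implies $|D_i|\le2\sum_k(1-\eta)^k\le2/\eta$. By the Azuma--Hoeffding inequality and \eqref{eq:mN},
\[
\Pr\Big(\Big|\frac1m\sum_i\big(D_i-\E[D_i\mid\mathcal F_{i-1}]\big)\Big|>0.1\epsilon\Big)
\le2e^{-m\eta^2\epsilon^2/800}\le\frac\delta{3N}.
\]
Together with \eqref{eq:small} and \eqref{eq:mean}, this shows that $|V_\pi-\frac1m\sum_if_{i,0}|\le0.48\epsilon$ with probability at least $1-2\delta/(3N)$, as required.
\end{proof}

If every policy in $\Pi$ is $\eta$-covered, maximizing $\hat V_\pi$ gives a $2\epsilon$-optimal policy. Under \eqref{eq:range} and $\epsilon\ge\eta/H$, we have $\ln(H/(\eta\epsilon))\le2\ln(H/\eta)$. In that range, with $\mu(\full)\ge\eta$ and success probability $2/3$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that evaluating one policy, evaluating all policies, and policy search each have worst-case sample complexity
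\[
\Theta\!\left(\frac{d\log(H/\eta)}{\eta^2\epsilon^2}\right).
\]
When $\epsilon\ge\eta/H$, the last condition in \eqref{eq:range} holds automatically once $d$ exceeds a universal constant. Taking $\delta=\epsilon$ in Theorem~\ref{thm:upper} bounds the expected error by $3\epsilon$, so the extra factor in Theorem~\ref{thm:weights} is a cost of reweighting and can be avoided.

\section{Discussion and Conclusion}
Our results leave the theorem of \citet{goel} on full trajectories untouched, and they delimit its extension to short ones. The logarithmic dependence on the horizon survives pooling, and in a pooled log it is necessary even for one policy. Counting evaluations does not suffice. In the domains of Theorem~\ref{thm:lower}, each policy can have $\Omega(n_0/\eta)$ evaluations in expectation while every method still fails with constant probability.

The lower bounds depend on the logging policies being unrecorded. If the episodes generated by $\full$ were marked, GFSE could use those alone, and $O(n_0/\eta)$ episodes would suffice. One recorded bit per episode is thus worth a factor of order at least $1/\eta$ in data. An agent that collects its own data, as GFSE-RE does, can and should keep that bit.

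Three questions remain open. Our bounds can differ by a logarithmic factor when $\epsilon$ is smaller than every fixed power of $\eta/H$, and the lower bounds are proved only under \eqref{eq:range}. Theorem~\ref{thm:upper} assumes independent loggers, so it does not cover unrecorded policies chosen adaptively. Finally, Algorithm~\ref{alg} maintains about $N^{K-1}$ panels, and we do not know whether its rate can be achieved efficiently.

\end{document}
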